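# A sharp dimension threshold for the misspecified Bernstein-Von Mises theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a well-specified model the Bernstein-Von Mises theorem needs two moments of the score, whatever the dimension. We determine how many it needs under misspecification. We consider i.i.d. data from $P_0$ and $d$-dimensional models that are continuously differentiable in quadratic mean. We assume a consistent posterior, an $L_2(P_0)$-score and a nondegenerate quadratic expansion at the Kullback-Leibler projection $P_*$, and a log-likelihood that is Lipschitz in $L_q(P_0)$, with $q\ge2$. Given that the Rényi divergence of order $\alpha\in[1,\infty]$ between $P_0$ and $P_*$ is finite, the theorem holds throughout this class if and only if $q\ge 2+(d-2)/\alpha$, except that it fails for $q=d=2$, $\alpha<\infty$. For a fixed non-atomic $P_0$ we find the exact condition on the tail of $p_0/p_*$; for $q=2\le d$ it is boundedness. If moreover $2<q<d$ and a Rényi divergence of order above one is finite, we also find the exact worst-case rate of contraction.

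**AMS subject classifications:** Primary 62F15, 62F12.

**Keywords and phrases:** Misspecification, posterior distribution, differentiability in quadratic mean, Rényi divergence, Trudinger inequality, rate of convergence.

**Contents**

1. Introduction
2. Posterior limit distribution
3. Rate of convergence
4. Necessity of the conditions
5. Appendix: Technical lemmas

## 1. Introduction

Le Cam's form of the Bernstein-Von Mises theorem ([19], theorem 10.1) asks very little of the likelihood. Its only smoothness condition is differentiability in quadratic mean, and it applies even where no maximum likelihood estimator exists. Kleijn and Van der Vaart (2012) [12] extended the theorem to samples from a distribution $P_0$ outside the model. With $\theta^*$ the point of minimal Kullback-Leibler divergence, $V$ the Hessian of the divergence and $\dot\ell$ the score at that point, their conclusion for the posterior $\Pi_n$ is

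$$\sup_B\Big|\Pi_n\big(\sqrt n(\theta-\theta^*)\in B\big)-N_{V^{-1}\mathbb G_n\dot\ell,\;V^{-1}}(B)\Big|\xrightarrow{P_0}0. \tag{1.1}$$

They assume a bound $|\log(p_{\theta}/p_{\theta'})|\le m\,|\theta-\theta'|$, with an envelope $m$ that has an exponential moment. They also remark that differentiability in quadratic mean can replace the Lipschitz bound if the model is correct. This raises the question studied here: does misspecification really make the posterior need more regularity, and if so, how much?

It does, and the amount depends on the dimension $d$ and on the severity of the misspecification. We measure regularity by the number $q\ge2$ of $P_0$-moments of the score near $\theta^*$, without any envelope. We measure misspecification by the ratio $w=p_0/p_{\theta^*}$. Under the standard conditions (A)–(C) of section 2, and given that the Rényi divergence of order $\alpha$ between $P_0$ and $P_{\theta^*}$ is finite, (1.1) is guaranteed if and only if

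$$q\ \ge\ 2+\frac{d-2}{\alpha}. \tag{1.2}$$

The single exception is $q=d=2$, $\alpha<\infty$, where (1.1) can fail. For $d\ge3$ the threshold moves from Le Cam's exponent $2$, when $w$ is bounded, to the critical Sobolev exponent $d$, when only the Kullback-Leibler divergence is finite.

Behind (1.2) lies a criterion for each individual non-atomic $P_0$. For $2<q<d$, assertion (1.1) holds for all such models with a given projection $P_{\theta^*}$ if and only if

$$\max_{i\le n}w(X_i)=O_{P_0}\Big(n^{\frac{q-2}{d-q}}(\log n)^{\frac{2q}{d-q}}\Big). \tag{1.3}$$

For $q=2\le d$ the criterion is that $w$ be bounded. When the criterion fails, even the $\sqrt n$-rate is lost in some model. This happens in compact, identifiable models to which Le Cam's theorem applies at every interior point.

The mechanism can be described informally. One observation may raise a narrow peak in the likelihood, of width $1/s$ on the local scale. To compete with the Gaussian part of the posterior the peak needs height about $s^d$. Finite Fisher information permits this only at an observation with $w(X_i)\gtrsim s^2$, while $q$ moments permit it only if $s^{d-q}\gtrsim n^{q/2-1}(\log s)^q$. Eliminating $s$ gives (1.3). The main work is to show that no configuration of several observations does better.

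Consistency under misspecification goes back to Berk (1966) [2], and normality of Bayes estimators to Bunke and Milhaud (1998) [6]. Later versions of (1.1) control the sample paths of the log-likelihood or the exponential moments of its gradient; see Panov and Spokoiny (2015) [16], Miller (2021) [14] and the review [4]. Koers, Szabó and Van der Vaart [13] dispense with the exponential moment of [12], using uniform bounds on a Taylor remainder and on the likelihood away from $\theta^*$. Brunel (2026) [5] replaces smoothness by concavity. These are sufficient conditions, and none of them covers the unbounded likelihood of example 2.2 below. The inconsistency found by Grünwald and Langford (2007) [10] concerns an infinite collection of classifiers rather than a smooth parametric model.

Several ingredients are borrowed. Control of a likelihood through moments of order $q>d$ is classical, as is the fact that well-specified Bayes procedures can do without it (Ibragimov and Has'minskii (1981) [11]). We claim no novelty for the range $q>d$. Boundedness of $w$ is a familiar sufficient condition in work on misspecified maximum likelihood, for instance in Van de Geer (2000) [8]. Likelihood peaks were used against maximum likelihood by Bahadur (1958) [1] and Ferguson (1982) [7]. The case $q=d$ relies on Trudinger's inequality [18] and Moser's logarithmic profiles [15].

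Section 2 gives the main results and derives normality from the rate of convergence. Section 3 establishes the rates, and section 4 constructs the counterexamples.

## 2. Posterior limit distribution

### 2.1. Conditions

Let $\Theta\subset\mathbb R^d$ be a Borel set and let $p_\theta(x)$ be jointly measurable probability densities relative to a $\sigma$-finite measure $\mu$. The observations $X_1,\dots,X_n$ are i.i.d. with density $p_0$, and $\mathbb G_n=\sqrt n(\mathbb P_n-P_0)$. Throughout, $\theta\mapsto P_0\log(p_0/p_\theta)$ has a finite minimum at an interior point $\theta^*$. The prior $\Pi$ is a probability measure with a density $\pi$ that is continuous and positive at $\theta^*$. Put

$$p_*=p_{\theta^*},\qquad w=\frac{p_0}{p_*},\qquad W_n=\max_{i\le n}w(X_i),\qquad r_\theta=\frac{p_\theta}{p_*},\qquad \lambda_\theta=(\log r_\theta)\vee(-1).$$

Write $\|\cdot\|_q$ for the norm of $L_q(P_0)$, where always $2\le q<\infty$. We use four conditions.

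**(A)** For some square-integrable $\dot\ell$ and positive-definite $V$, as $t\to0$,
$$\|\lambda_{\theta^*+t}-t^T\dot\ell\|_2=o(|t|),\qquad -P_0\lambda_{\theta^*+t}=\tfrac12t^TVt+o(|t|^2).$$

**(B)** The map $\theta\mapsto\sqrt{p_\theta}\in L_2(\mu)$ is continuously differentiable near $\theta^*$.

**(C)** For every $\epsilon>0$, $\Pi_n(|\theta-\theta^*|>\epsilon)\to0$ in probability.

**(M$_q$)** For $\theta,\theta'$ near $\theta^*$, $\|\lambda_\theta-\lambda_{\theta'}\|_q\le C|\theta-\theta'|$.

Conditions (A) and (M$_q$) follow from the same conditions on $\log r_\theta$; the truncation at $-1$ allows the support to vary. The smoothness assumptions of theorem 3.1 in [12] imply (A), and (M$_q$) for every $q$. In a well-specified model (A) follows from differentiability in quadratic mean with nonsingular information, by the calculation that proves theorem 7.2 in [19]. Condition (B) is the smoothness required of a regular parametric model in [3]. Condition (C) is necessary for (1.1), and lemma 5.3 verifies it for compact models.

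The posterior *contracts at rate* $\rho_n$ if $\Pi_n(|\theta-\theta^*|>M_n\rho_n)\to0$ in probability for all $M_n\to\infty$. For $n\ge3$ define

$$T_n=n^{\frac{q-2}{d-q}}(\log n)^{\frac{2q}{d-q}}\quad\text{if }2<q<d,\qquad T_n=1\quad\text{if }q=2.$$

For $q=2$ the condition $W_n=O_{P_0}(T_n)$ says that $w$ is essentially bounded. For $2<q<d$ it is equivalent to

$$P_0(w>t)=O\Big(t^{-\frac{d-q}{q-2}}(\log t)^{\frac{2q}{q-2}}\Big),\qquad t\to\infty. \tag{2.1}$$

Indeed, $P_0^n(W_n>t)$ lies between $1-e^{-nP_0(w>t)}$ and $nP_0(w>t)$. At $t=KT_n$ the function in (2.1) is asymptotic to a constant times $K^{-(d-q)/(q-2)}/n$, and $T_{n+1}/T_n\to1$.

In all proofs we translate $\theta^*$ to the origin; $P_0$ and $p_0$ continue to denote the truth. Constants $c,C>0$ may change from line to line, and "with high probability" means with probability tending to one. We write

$$Z_n(\theta)=\prod_{i=1}^nr_\theta(X_i),\qquad \bar\lambda_\theta=\lambda_\theta\wedge1,\qquad a_\theta=r_\theta1\{r_\theta>e\}.$$

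### 2.2. Asymptotic normality

**Theorem 2.1.** *Assume (A), (C) and one of the following:*

1. *$w$ is bounded and $\theta\mapsto\sqrt{p_\theta}\in L_2(\mu)$ is differentiable at $\theta^*$;*
2. *(M$_q$) holds with $q\ge d$ and $(q,d)\ne(2,2)$;*
3. *(B), (M$_q$) and (2.1) hold with $2<q<d$.*

*Then (1.1) holds.*

*Proof.* The posterior contracts at rate $n^{-1/2}$. In cases 1 and 2 this is theorem 3.1. In case 3 it is theorem 3.2 with $b_n=1$, since (2.1) gives $P_0w^\delta<\infty$ for small $\delta>0$.

Fix $M\ge1$ and let all integrals run over $|h|\le M$. Put $\theta=h/\sqrt n$, $z_n(h)=Z_n(\theta)$ and $\tilde z_n(h)=\exp(h^T\mathbb G_n\dot\ell-\frac12h^TVh)$. We first find nonnegative processes $Y_n,R_n$ with

$$z_n\le Y_n+R_n,\qquad \int Y_n^2\,dh=O_{P_0}(1),\qquad \int R_n\,dh=o_{P_0}(1). \tag{2.2}$$

In case 2 take $Y_n=\exp(\sqrt n\,\mathbb G_n\lambda_\theta)$ and $R_n=0$. Then (2.2) follows from lemma 3.1 and the fact that $P_0\lambda_\theta\le0$ near the origin.

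In cases 1 and 3 take
$$Y_n=\prod_ie^{\bar\lambda_\theta(X_i)},\qquad R_n=Y_n\Big(\prod_i\big(1+a_\theta(X_i)\big)-1\Big).$$
By lemma 5.1(a), both $\rho=P_0e^{\bar\lambda_\theta}$ and $P_0e^{2\bar\lambda_\theta}$ are at most $1+CM^2/n$. This gives the bound on $Y_n$. For every $\gamma>0$ there are sets $G_n$ with
$$\limsup_n\, nP_0(G_n^c)\le\gamma,\qquad \sup_{|h|\le M}nP_0(a_\theta1_{G_n})\to0.$$
In case 1 the whole sample space will do, by (3.3) below. In case 3 intersect $\{w\le KT_n\}$, for large $K$, with the set of lemma 3.2 for $u=M^2$ and small $\eta$. Then, uniformly in $h$,
$$P_0^n\big(R_n1\{X_1,\dots,X_n\in G_n\}\big)\le\big(\rho+eP_0(a_\theta1_{G_n})\big)^n-\rho^n\to0.$$
As $\gamma$ is arbitrary, (2.2) follows.

By (2.2), for every $K>0$,
$$\int|z_n-\tilde z_n|\le\int\big(|z_n-\tilde z_n|\wedge K\big)+\int R_n+\frac1K\int(Y_n^2+\tilde z_n^2).$$
The first term on the right tends to zero in mean, by lemma 5.1(b) and dominated convergence. Letting $K\to\infty$ shows that the left side is $o_{P_0}(1)$.

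Now $\tilde z_n$ is proportional to the normal density in (1.1), its integral is bounded away from $0$ and $\infty$ in probability, and $\pi(h/\sqrt n)\to\pi(0)>0$ uniformly. So the two laws in (1.1), conditioned on $|h|\le M$, merge in total variation. As in [12], this remains true for some $M_n\to\infty$, and both laws give vanishing mass to $|h|>M_n$. $\square$

Let $\mathcal M_{d,q}(P_0,P_*)$ be the class of $d$-dimensional models, with priors as above, that have $P_{\theta^*}=P_*$ and satisfy (A), (B), (C) and (M$_q$). The next theorem covers all pairs $(q,d)$ left out by case 2.

**Theorem 2.2.** *Let $2\le q<d$ or $q=d=2$. Let $P_0$ be non-atomic with $P_0\log w<\infty$. The following are equivalent:*

- *(a) assertion (1.1) holds for every member of $\mathcal M_{d,q}(P_0,P_*)$;*
- *(b) the posterior contracts at rate $n^{-1/2}$ for every member;*
- *(c) $W_n=O_{P_0}(T_n)$.*

*Proof.* Tightness of $\mathbb G_n\dot\ell$ shows that (a) implies (b). Theorem 4.1 with $b_n=1$ shows that (b) implies (c). Cases 1 and 3 of theorem 2.1 show that (c) implies (a). $\square$

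Finiteness of the Rényi divergence $D_\alpha(P_0,P_*)$ means $P_0\log w<\infty$ for $\alpha=1$, $P_0w^{\alpha-1}<\infty$ for $1<\alpha<\infty$, and boundedness of $w$ for $\alpha=\infty$.

**Corollary 2.1.** *Let $d\ge1$, $q\ge2$ and $1\le\alpha\le\infty$. Assertion (1.1) holds for all pairs with $D_\alpha(P_0,P_*)<\infty$ and all members of $\mathcal M_{d,q}(P_0,P_*)$ if and only if $q\ge2+(d-2)/\alpha$, except that it fails when $q=d=2$ and $\alpha<\infty$.*

*Proof.* For sufficiency, cases 1 and 2 of theorem 2.1 cover $\alpha=\infty$ and $q\ge d$. In the remaining case (1.2) reads $(\alpha-1)(q-2)\ge d-q>0$, and Markov's inequality gives (2.1).

If (1.2) fails, then $\alpha<\infty$, $q<d$, and there is a $\rho>\alpha-1$ with $\rho(q-2)<d-q$. In the exceptional case choose any $\rho>\alpha-1$. Take $P_*=N(0,1)$ and $P_0=N(0,1+1/\rho)$. Then $P_0(w>t)\asymp t^{-\rho}(\log t)^{-1/2}$. Hence $D_\alpha$ is finite, while condition (c) of theorem 2.2 fails. $\square$

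### 2.3. Examples

**Example 2.1.** Let $P_*=N(0,1)$, $P_0=N(0,\sigma^2)$ and $2\le q<d$. By the tail estimate just used, (1.1) holds throughout $\mathcal M_{d,q}(P_0,P_*)$ if and only if
$$\sigma^2\le\frac{d-2}{d-q}.$$
For larger $\sigma^2$, theorem 4.1 gives a model in which the distance in (1.1) tends to its maximal value $1$. If also $q>2$, the best rate valid for the whole class is exactly $\sqrt{\log n/n}$, by corollary 4.1.

If $P_0$ is instead a Student distribution with $\nu>2$ degrees of freedom, then $\log W_n$ is of exact order $n^{2/\nu}$ in probability. By theorem 4.1 no rate $o(n^{-1/2+1/\nu})$ is valid for the whole class.

**Example 2.2.** Let $d\ge3$ and $0<\beta<d-2$, and consider the location model
$$p_\theta(x)\propto|x-\theta|^{-\beta}e^{-|x-\theta|^2/2},\qquad|\theta|\le1.$$
Let $p_0$ be bounded, spherically symmetric and bounded away from zero near the origin, with $P_0e^{\delta|X|^2}<\infty$ for some $\delta>0$. The likelihood has a pole at each observation in $\Theta$, so there is no finite Lipschitz envelope. Nevertheless (1.1) holds, as we now check.

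The function $\psi(\theta)=P_0\log|X-\theta|$ is $C^2$ and radial, with Laplacian $(d-2)P_0|X-\theta|^{-2}>0$. Hence
$$-P_0\log r_\theta=\tfrac12|\theta|^2+\beta\big(\psi(\theta)-\psi(0)\big)$$
has its unique minimum at the origin, with $V=\big(1+\beta(1-2/d)P_0|X|^{-2}\big)I$. For all $q<d$ we have $\sup_\theta P_0|X-\theta|^{-q}<\infty$. This gives (M$_q$), and also (A) by uniform integrability. Condition (B) holds because $\sqrt{p_*}\in W^{1,2}(\mathbb R^d)$, and (C) follows from lemma 5.3. Finally, $w\le C|x|^\beta e^{|x|^2/2}$ has a moment of positive order, so (2.1) holds for $q$ close to $d$.

## 3. Rate of convergence

### 3.1. Posterior rate of convergence

We first remove a bounded approximation of the score, a device borrowed from the truncated score tests of [12, 19]. Lemma 5.1(d) provides a bounded $v$ with $P_0v=0$ and a $c_0>0$ such that, near the origin,

$$\zeta_\theta:=\bar\lambda_\theta-\theta^Tv\quad\text{satisfies}\quad|\zeta_\theta|\le2,\qquad P_0e^{\zeta_\theta}\le1-c_0|\theta|^2. \tag{3.1}$$

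Put
$$Z_n^\circ(\theta)=\prod_ie^{\zeta_\theta(X_i)}\Big(1\vee \frac{r_\theta(X_i)}{e}\Big),$$
so that $Z_n(\theta)\le\exp(\sqrt n\,\theta^T\mathbb G_nv)\,Z_n^\circ(\theta)$. Let $\sqrt n\rho_n\to\infty$. Under (A) and (C), to prove that $\Pi_n(|\theta|>\rho_n)\to0$ it suffices to find a small $\epsilon_0>0$ and events $\Omega_n$ of high probability with

$$P_0^n\big(Z_n^\circ(\theta)1_{\Omega_n}\big)\le Ce^{-c_0n|\theta|^2/2},\qquad\rho_n<|\theta|\le\epsilon_0. \tag{3.2}$$

Indeed, with high probability $Z_n\le e^{c_0n|\theta|^2/4}Z_n^\circ$ throughout this region. By Fubini's theorem the prior integral of $Z_n$ over the region is then $o_{P_0}(n^{-d/2})$. Lemma 5.1(c) and (C) finish the argument.

**Theorem 3.1.** *Under (A), (C) and case 1 or 2 of theorem 2.1, the posterior contracts at rate $n^{-1/2}$.*

*Proof.* In case 1, note that $a_\theta\le C(\sqrt{r_\theta}-1)^21\{r_\theta>e\}$. Lemmas 5.1(a) and 5.2 give

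$$P_0a_\theta=o(|\theta|^2). \tag{3.3}$$

Since $P_0^nZ_n^\circ(\theta)\le(1-c_0|\theta|^2+eP_0a_\theta)^n$, we obtain (3.2).

In case 2, let $M_n\to\infty$. By (C) there are $\delta_n\to0$ with $\Pi_n(|\theta|>\delta_n)\to0$ in probability. Cover $M_n/\sqrt n<|\theta|\le\delta_n$ by the shells $\epsilon/2<|\theta|\le\epsilon$, where $\epsilon=2^jM_n/\sqrt n\le2\delta_n$ and $j\ge1$. Put $u=n\epsilon^2$. On such a shell (A) gives $nP_0\lambda_\theta\le-cu$. With $\Lambda_n$ as in lemma 3.1, the Cauchy-Schwarz inequality yields
$$n^{d/2}\int_{\text{shell}}Z_n\,d\Pi\le Cu^{d/2}e^{-cu+\Lambda_n(\epsilon)/2}.$$
By that lemma, $P_0^n(\Lambda_n(\epsilon)>cu)\le C(u^{-1/2}+\epsilon)$. These probabilities sum to $O(M_n^{-1}+\delta_n)$. So with high probability the shells together contribute at most $C\sum u^{d/2}e^{-cu/2}=o(1)$. Now apply lemma 5.1(c). $\square$

Below the Sobolev exponent the rate is governed by the largest density ratio in the sample.

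**Theorem 3.2.** *Assume (A), (B), (C) and (M$_q$) with $2<q<d$, and let $P_0w^\delta<\infty$ for some $\delta>0$. If $b_n\ge1$ and*

$$\log_+(W_n/T_n)=O_{P_0}(b_n), \tag{3.4}$$

*then the posterior contracts at rate $\sqrt{b_n/n}$. In particular it contracts at rate $\sqrt{\log n/n}$.*

*Proof.* Let $M_n\to\infty$. We verify (3.2) for $\rho_n=M_n\sqrt{b_n/n}$. Put $k_1=2/\delta$ and
$$W=\min\big(n^{k_1},\,T_ne^{M_nb_n}\big).$$
With high probability $W_n\le W$. We let $\Omega_n$ be the intersection of this event with the events of high probability introduced below.

Take an $n^{-(k_1+1)/2}$-net of the ball $|\theta|\le\epsilon_0$ with at most $n^{k_2}$ points, for a constant $k_2$. Let $\theta'$ denote a nearest net point to $\theta$. For $|\theta|>\rho_n$ and large $n$ we have $|\theta'|\le2|\theta|$. Define
$$H_\theta=(\sqrt{r_\theta}-\sqrt{r_{\theta'}})^21\{w\le W\},\qquad y_\theta=e^{\zeta_\theta}(1+H_\theta).$$
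Lemma 5.2 gives $P_0H_\theta\le C/n$, so by (3.1),

$$P_0y_\theta\le\exp(-c_0|\theta|^2+C/n). \tag{3.5}$$

On $\{w\le W\}$ we have $r_\theta\le2r_{\theta'}+2H_\theta$. With $\beta=1-\log2>0$, it follows that on this set

$$e^{\zeta_\theta}\big(1\vee (r_\theta/e)\big)\le y_\theta\,e^{(\lambda_{\theta'}-\beta)_+}. \tag{3.6}$$

*The outer zone, $n|\theta|^2>\frac14\log^3n$.* Put $\tau=(k_1+k_2+2)\log n$. Because $p_{\theta'}$ is a probability density, $P_0(r_{\theta'}1\{w\le W\})\le W$. By Markov's inequality and a union bound, with high probability $\lambda_{\theta'}(X_i)\le\tau$ for all $i$ and all net points.

The function $U=(\lambda_{\theta'}-\beta)_+\wedge\tau$ satisfies $P_0e^{U/\tau}\le\exp(2P_0U/\tau)$, and $P_0U\le C|\theta'|^q$ by (M$_q$). A second union bound shows that, with high probability, at all net points
$$\sum_i\big(\lambda_{\theta'}(X_i)-\beta\big)_+\le Cn|\theta'|^q+(k_2+1)\tau\log n.$$
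For small $\epsilon_0$ and large $n$, the right side is at most $c_0n|\theta|^2/2$ in the outer zone. Thus (3.5) and (3.6) give (3.2) there.

*The inner zone, $M_n^2b_n<n|\theta|^2\le\frac14\log^3n$.* Here (M$_q$) gives $nP_0(\lambda_{\theta'}>\beta)\le n^{-(q-2)/4}$ for large $n$. Fix an integer $m>4k_2/(q-2)$. With high probability, at each net point attached to this zone at most $m$ observations satisfy $\lambda_{\theta'}(X_i)>\beta$.

Cover the zone by the shells $u/4<n|\theta|^2\le u$, where $u=4^jM_n^2b_n\le\log^3n$ and $j\ge1$. Let $G_u$ be the set of lemma 3.2 with $\eta=u^{-(q+2)/(d-q)}$. Then $\sum_unP_0(G_u^c)\le C\sum_uu^{-1}\to0$, so with high probability every observation lies in every $G_u$. For $\theta$ in the shell $u$, the same lemma gives
$$nP_0\tilde a_\theta\le Cu^Ce^{M_nb_n},\qquad\text{where }\tilde a_\theta=e\,a_\theta1_{G_u}1\{w\le W\}.$$

On $\Omega_n$ consider the indices $i$ with both $\lambda_{\theta'}(X_i)>\beta$ and $r_\theta(X_i)>e$. There are at most $m$ of them, and their factors in $Z_n^\circ(\theta)$ are bounded by $\tilde a_\theta(X_i)$. Every other factor is bounded by $y_\theta(X_i)$, either trivially or by (3.6). Hence
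$$Z_n^\circ(\theta)1_{\Omega_n}\le\sum_{|I|\le m}\ \prod_{i\in I}\tilde a_\theta(X_i)\prod_{i\notin I}y_\theta(X_i).$$
By independence and (3.5),
$$P_0^n\big(Z_n^\circ(\theta)1_{\Omega_n}\big)\le\sum_{k=0}^m(nP_0\tilde a_\theta)^k(P_0y_\theta)^{n-k}\le Cu^{Cm}e^{mM_nb_n}e^{-c_0n|\theta|^2}.$$
Since $u\le4n|\theta|^2$ and $M_nb_n\le n|\theta|^2/M_n$, this proves (3.2).

The last assertion holds because $W_n\le n^{k_1}$ with high probability. $\square$

### 3.2. Bounds for likelihood peaks

The first lemma treats $q\ge d$. At $q=d$, a direct use of Trudinger's inequality would give a bound of order $(n\epsilon^2)^{d/2}$, which is too large. We therefore apply it only to the rare, large values of the score.

**Lemma 3.1.** *Assume (M$_q$) with $q\ge d$ and $(q,d)\ne(2,2)$. For all $n$ and all small $\epsilon>0$, the variable*
$$\Lambda_n(\epsilon)=\log_+\Big(\epsilon^{-d}\int_{|\theta|\le\epsilon}\exp\big(2\sqrt n\,\mathbb G_n\lambda_\theta\big)\,d\theta\Big)$$
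*has expectation at most $C(1+\sqrt n\,\epsilon+n\epsilon^3)$.*

*Proof.* By (M$_q$) the difference quotients of $\lambda_\theta(x)$ in $\theta$ are bounded in $L_q(d\theta\otimes P_0)$ near the origin. Passing to weak limits shows that, for almost every $x$, the map $\theta\mapsto\lambda_\theta(x)$ belongs to $W^{1,q}$ there. Its gradient $\dot\lambda_\theta$ is jointly measurable, with $P_0|\dot\lambda_\theta|^q\le C$ for almost every $\theta$.

On the unit ball $B$ put $f(t)=2\sqrt n\,\mathbb G_n\lambda_{\epsilon t}$ and $\xi_t=2\epsilon\dot\lambda_{\epsilon t}$, so that $\nabla f(t)=\sqrt n\,\mathbb G_n\xi_t$. Let $u=n\epsilon^2$. The average $\bar f$ of $f$ over $B$ satisfies $P_0^n|\bar f|\le C\sqrt u$.

For $G\ge0$ let $IG(t)=\int_B|t-y|^{1-d}G(y)\,dy$. We use three standard facts ([9], lemmas 7.16, 7.12 and 7.13):

- $|f-\bar f|\le C\,I|\nabla f|$ almost everywhere;
- $\sup IG\le C\|G\|_{L_s(B)}$ for $s>d$;
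- $\int_B\exp\big(c\,(IG/\|G\|_{L_d(B)})^{d/(d-1)}\big)\le C$ for $d\ge2$.

By Young's inequality the third implies $\log\int_Be^{IG}\le C+C\|G\|_{L_d(B)}^d$. We also use Rosenthal's inequality [17]: for $s\ge2$,
$$P_0^n|\sqrt n\,\mathbb G_n\xi|^s\le C\big((nP_0|\xi|^2)^{s/2}+nP_0|\xi|^s\big).$$

If $q>d$, this gives $P_0^n\|\nabla f\|_{L_q(B)}\le C\sqrt u$, and the first two facts prove the lemma.

Let $q=d\ge3$. Split $\xi_t$ into its parts on $\{|\xi_t|\le\tau\}$ and $\{|\xi_t|>\tau\}$, where $\tau=n^{1/d}\epsilon\le\sqrt u$. Let $G_1(t)$ and $G_2(t)$ be the norms of the two corresponding centred sums, so that $|\nabla f|\le G_1+G_2$. Since $nP_0|\xi_t|^d\le C\tau^d$, Rosenthal's inequality gives
$$P_0^nG_1^{2d}\le C(u^d+\tau^{2d})\le Cu^d,\qquad P_0^nG_2^d\le C\big((\tau^{2-d}\tau^d)^{d/2}+\tau^d\big)\le Cn\epsilon^d.$$
By the three facts,
$$\Lambda_n(\epsilon)\le C+|\bar f|+C\|G_1\|_{L_{2d}(B)}+C\|G_2\|_{L_d(B)}^d.$$
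Take expectations and use $\epsilon^d\le\epsilon^3$. $\square$

The second lemma produces the threshold $T_n$. It uses (M$_q$) at coarse scales and the Hellinger distance at fine scales.

**Lemma 3.2.** *Assume (A), (B) and (M$_q$) with $2<q<d$. There are a constant $C$ and a sequence $\delta_n\to0$ with the following property. For large $n$, $1\le u\le\log^3n$ and $0<\eta\le1$, there is a set $G$ such that, for every $W>0$,*
$$nP_0(G^c)\le Cu^{q/2}\eta^{(d-q)/2},\qquad\sup_{n|\theta|^2\le u}nP_0\big(a_\theta1_G1\{w\le W\}\big)\le\delta_n\Big(1+\frac{uW}{\eta T_n}\Big).$$

*Proof.* Put $\epsilon=\sqrt{u/n}$ and $s=\sqrt{\eta T_n}$, and let $J\ge0$ be the least integer with $2^J\ge s$. Let $\mathcal N_j$ be a $2^{-j}\epsilon$-net of the ball $|\theta|\le\epsilon$ with at most $C2^{jd}$ points, where $\mathcal N_0=\{0\}$. Link each point of $\mathcal N_j$ to a nearest point of $\mathcal N_{j-1}$. By (M$_q$), the function $F=\max_{\theta\in\mathcal N_J}|\lambda_\theta|$ satisfies
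$$\|F\|_q\le C\sum_{j=1}^J2^{jd/q}2^{-j}\epsilon\le C\epsilon s^{d/q-1}.$$
Let $\kappa=(q-2)/4$ and $G=\{F\le\kappa\log n\}$. By the definition of $T_n$,
$$nP_0(G^c)\le\frac{Cn\epsilon^qs^{d-q}}{(\log n)^q}=Cu^{q/2}\eta^{(d-q)/2}.$$

For $|\theta|\le\epsilon$ choose $\theta'\in\mathcal N_J$ with $|\theta-\theta'|\le\epsilon/s$. Distinguishing whether $r_{\theta'}>2$ or not, we find
$$a_\theta\le2r_{\theta'}1\{r_{\theta'}>2\}+C(\sqrt{r_\theta}-\sqrt{r_{\theta'}})^21\{r_\theta>e\}.$$
On $G$ we have $r_{\theta'}\le n^\kappa$. The first term therefore contributes at most $Cn^{1+\kappa}\epsilon^q=Cn^{-\kappa}u^{q/2}$, which tends to zero uniformly in $u$. By lemma 5.2 the second contributes at most $o(1)\,nW\epsilon^2/s^2=o(1)\,uW/(\eta T_n)$. This $o(1)$ is also uniform, because $\theta$, $\theta'$ and $P_0(r_\theta>e)$ tend to zero uniformly. $\square$

## 4. Necessity of the conditions

### 4.1. Lower bounds for the rate

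**Theorem 4.1.** *Let $2\le q<d$ or $q=d=2$. Let $P_0$ be non-atomic with $P_0\log w<\infty$.*

1. *If $b_n\ge1$ and (3.4) fails, then for some member of $\mathcal M_{d,q}(P_0,P_*)$ the posterior does not contract at rate $\sqrt{b_n/n}$.*
2. *If $q<d$ and $W_n/T_n\to\infty$ in probability, then for some member $\Pi_n(\sqrt n|\theta-\theta^*|\le M)\to0$ in probability for every $M$. The distance in (1.1) then tends to $1$.*

*Proof.* In each part we choose $\gamma\in(0,1)$, integers $n_k$ with $n_{k+1}\ge3n_k$, and numbers $A_k\to\infty$ such that

$$P_0(w>t_k)\ge\gamma/n_k,\qquad\text{where }t_k=T_{n_k}e^{A_k}. \tag{4.1}$$

We also choose $u_k\to\infty$ such that $\epsilon_k=\sqrt{u_k/n_k}$ satisfies $\epsilon_{k+1}\le\epsilon_k/6$, with $A_k=O(u_k)$ if $q=d=2$.

Given these choices, pick $E_k'\subset\{w>t_k\}$ of probability $\gamma/n_k$ and put $E_k=E_k'\setminus\bigcup_{l>k}E_l'$. The $E_k$ are disjoint, and $\nu_k=P_0(E_k)$ lies between $\gamma/(2n_k)$ and $\gamma/n_k$. Let $\phi_k$ be the function of lemma 4.2 for $(n_k,A_k)$. Then (4.3) below holds, and lemma 4.1 provides a member of the class and a sequence $\Gamma_n=O_{P_0}(1)$ with the following property. If $k$ is the largest index for which $E_k$ contains an observation, then

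$$\Pi_n(|\theta|<\epsilon_k)\le C\exp\Big(3\Gamma_n^2+10\,\frac n{n_k}\,u_k-\frac25A_k\Big). \tag{4.2}$$

*Part 1.* Failure of (3.4) gives $\gamma$, $n_k\to\infty$ and $A_k$ with $A_k/b_{n_k}\to\infty$ and $P_0^{n_k}(W_{n_k}>t_k)\ge\gamma$. This implies (4.1). Since $P_0\log_+w<\infty$,
$$\gamma A_k/n_k\le A_kP_0(\log w>A_k)\to0.$$
So the choice $u_k=A_k/100$ gives $\epsilon_k\to0$. Pass to a subsequence along which the spacing requirements hold and $n_{k+1}/n_k\to\infty$.

For $n=n_k$ the sample meets $E_k$ with probability at least $1-e^{-\gamma/2}$, and it meets $\bigcup_{l>k}E_l$ with probability $o(1)$. The right side of (4.2) tends to zero in probability. As $\epsilon_k/\sqrt{b_{n_k}/n_k}\to\infty$, the assertion follows.

*Part 2.* There are $A(n)\to\infty$ with $P_0^n(W_n>T_ne^{A(n)})\ge\frac12$ for large $n$. So (4.1) holds for large $k$ with $\gamma=\frac12$, $n_k=100^k$ and $A_k=A(n_k)$. Choose $u_k\to\infty$ with $u_k=o(A_k)$ and $u_{k+1}\le2u_k$.

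Let $k(n)$ be the largest index for which $E_k$ contains an observation. For $R>1$ the probability that $n_{k(n)}>Rn$ is at most $n\sum_{n_k>Rn}\nu_k\le1/R$. For large $n$, the probability that the sample misses the first $E_k$ with $n_k\ge n/R$ is at most $e^{-R/400}$. Hence $\log(n/n_{k(n)})=O_{P_0}(1)$. It follows that, in probability, $n\epsilon_{k(n)}^2\to\infty$ and the right side of (4.2) tends to zero at $k=k(n)$. $\square$

Theorems 3.2 and 4.1 combine as follows.

**Corollary 4.1.** *Let $2<q<d$ and $b_n\ge1$. Let $P_0$ be non-atomic with $P_0w^\delta<\infty$ for some $\delta>0$. The posterior contracts at rate $\sqrt{b_n/n}$ for every member of $\mathcal M_{d,q}(P_0,P_*)$ if and only if $\log_+(W_n/T_n)=O_{P_0}(b_n)$.*

If $w$ has no moment of positive order, or if $q=2$ and $w$ is unbounded, theorem 4.1 still bounds the rate from below. We do not claim that this bound is attained.

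### 4.2. Construction of the models

**Lemma 4.1.** *Let $P_0$ be non-atomic with $P_0\log w<\infty$. Let $E_k$ be disjoint sets with $P_0(E_k)=\nu_k>0$ and $w\ge t_k$ on $E_k$, where $t_k\to\infty$. Let $0<\epsilon_{k+1}\le\epsilon_k/6$, and let $\phi_k\ge0$ be smooth with support in the open unit ball $B$. Suppose that*

$$\nu_k\int(\phi_k+\phi_k^2)=o(\epsilon_k^2),\qquad\nu_k\int|\nabla\phi_k|^q=O(\epsilon_k^q),\qquad\frac{\nu_k}{t_k}\int|\nabla e^{\phi_k/2}|^2=o(\epsilon_k^2). \tag{4.3}$$

*After discarding finitely many $k$, there are a member of $\mathcal M_{d,q}(P_0,P_*)$ and a sequence $\Gamma_n=O_{P_0}(1)$ such that*
$$\Pi_n(|\theta|<\epsilon_k)\le C\exp(3\Gamma_n^2+10n\epsilon_k^2)\Big/\int_Be^{\phi_k}$$
*whenever $k$ is the largest index for which $E_k$ contains an observation.*

*Proof.* Choose $t_0\ge1$ such that $E_0=\{0<w\le t_0\}$ has positive probability. Discard the $k$ with $t_k\le t_0$ or $5\epsilon_k\ge1$. There is an $\mathbb R^d$-valued function $S$, vanishing off $E_0$, with
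$$|S|\le\tfrac12,\qquad P_0S=P_*S=0,\qquad V:=P_0SS^T\text{ nonsingular}.$$
To find it, divide $E_0$ into $d+2$ parts of positive probability and impose the two linear constraints on the functions that are constant on the parts.

By non-atomicity there is a measurable map $z$ that, under $P_0(\cdot\mid E_k)$, is uniform on the ball of radius $\epsilon_k$ around $(3\epsilon_k,0,\dots,0)$, and takes its values on $E_k$ in that ball. Put
$$g_\theta(x)=\phi_k\big((\theta-z(x))/\epsilon_k\big)\quad\text{for }x\in E_k,\ k\ge1,$$
and $g_\theta=0$ elsewhere. For $x\in E_k$ this vanishes unless $\theta$ lies in the concentric open ball $U_k$ of radius $2\epsilon_k$. The sets $U_k\subset\{\epsilon_k<|\theta|<5\epsilon_k\}$ have disjoint closures.

Let $\Theta$ be the closed unit ball, take the uniform prior, and define
$$p_\theta=p_*\,\frac{(1+\theta^TS)\,e^{g_\theta}}{N(\theta)},\qquad N(\theta)=P_*e^{g_\theta}\ge1.$$
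These are probability densities, because $S$ and $g_\theta$ have disjoint supports.

*Smoothness.* For every $\Psi\ge0$,
$$P_0\big[\Psi\big((\theta-z)/\epsilon_k\big)1_{E_k}\big]\le C\nu_k\int\Psi,$$
and under $P_*$ the bound gains a factor $1/t_k$. So (4.3) gives, as $\theta\to0$,

$$P_0(g_\theta+g_\theta^2)=o(|\theta|^2),\qquad P_0|\nabla g_\theta|^q=O(1),\qquad P_*|\nabla e^{g_\theta/2}|^2=o(1). \tag{4.4}$$

The map $\theta\mapsto e^{g_\theta/2}\in L_2(P_*)$ is continuously differentiable away from the origin and equals $1$ outside $\bigcup_kU_k$. The mean value theorem on $U_k$ and (4.4) give $P_*(e^{g_\theta/2}-1)^2=o(|\theta|^2)$. Hence the map is continuously differentiable at the origin too, with derivative zero. Therefore $N$ is $C^1$, and (B) follows from
$$\sqrt{p_\theta}=\sqrt{p_*/N(\theta)}\,\big(\sqrt{1+\theta^TS}+e^{g_\theta/2}-1\big).$$

For $g\ge0$ we have $e^g-1\le C\big(g+(e^{g/2}-1)^2\big)$, and $P_*g_\theta\le P_0g_\theta$. Thus $N(\theta)=1+o(|\theta|^2)$. Now (4.4) and
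$$\log r_\theta=\log(1+\theta^TS)+g_\theta-\log N(\theta)$$
give (M$_q$), and (A) with $\dot\ell=S$.

*Consistency.* For $|y|\le\frac12$ we have $y-y^2\le\log(1+y)\le y-y^2/5$. After discarding finitely many further $k$, it follows that
$$-P_0\log r_\theta\ge\tfrac15\theta^TV\theta-P_0g_\theta\ge c|\theta|^2\quad\text{on }\Theta,$$
and also that $\log N\le\epsilon_k^2/4$ on $U_k$. In particular the origin is the unique minimizer of the divergence. On $|\theta|\ge\epsilon$ only finitely many $k$ matter, so $\log r_\theta(x)$ is bounded and Lipschitz in $\theta$, uniformly in $x$. By the uniform law of large numbers, for some $c_\epsilon>0$,

$$\sup_{|\theta|\ge\epsilon}Z_n(\theta)\le e^{-c_\epsilon n}\quad\text{with high probability}. \tag{4.5}$$

With lemma 5.1(c) this gives (C).

*The posterior.* Put $\Gamma_n=|\mathbb G_nS|$, and let $X_i\in E_k$ with $k$ maximal. If $|\theta|<\epsilon_k$, then $g_\theta$ vanishes at all observations, so $\log Z_n(\theta)\le\sqrt n\,\epsilon_k\Gamma_n$. If $\theta\in U_k$, then
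$$\log Z_n(\theta)\ge-5\sqrt n\,\epsilon_k\Gamma_n-7n\epsilon_k^2+g_\theta(X_i).$$
Integrate the resulting bounds on $Z_n$ over the balls of radius $\epsilon_k$ around $0$ and around $z(X_i)$, respectively. Taking the quotient and using $6\sqrt n\,\epsilon_k\Gamma_n\le3\Gamma_n^2+3n\epsilon_k^2$ gives the result. $\square$

These models satisfy the testing condition (3.2) of [12]: reject when the inequality in (4.5) fails. They are also identifiable with nonsingular Fisher information, because $1,S_1,\dots,S_d$ are linearly independent on $E_0$. So Le Cam's theorem ([19], theorem 10.1 and lemma 10.6) applies whenever the data come from an interior point of the model. The failure is caused by misspecification alone.

**Lemma 4.2.** *Let $2\le q<d$ or $q=d=2$. For $n\ge3$ and $A\ge4$ there is a smooth $\phi\ge0$, supported in $B$, with*
$$\int_Be^\phi\ge ce^{2A/5},\qquad\int(\phi+\phi^2)\le C,\qquad\int|\nabla e^{\phi/2}|^2\le CT_ne^A.$$
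*Moreover, $\int|\nabla\phi|^q$ is at most $Cn^{1-q/2}$ if $q<d$, and at most $CA$ if $q=d=2$. The constants depend only on $d$ and $q$.*

*Proof.* Fix a smooth $\chi$ with values in $[0,1]$, supported in $B$ and equal to $1$ on $|y|\le\frac12$.

If $q<d$, define $s\ge1$ and $L\ge1$ by $s^2=T_ne^{A/2}$ and $L^2e^L=s^de^{A/2}$. Put
$$\phi(y)=L\chi(sy)+2\log\big(1+L\chi(2sy)\big).$$
This function is supported in $|y|<1/s$, with $\phi\le3L$ and $|\nabla\phi|\le CLs$. On $|sy|\le\frac12$ we have $e^{\phi/2}=e^{L/2}(1+L\chi(2sy))$, and elsewhere $\phi=L\chi(sy)$. Hence $|\nabla e^{\phi/2}|\le CLse^{L/2}$ everywhere, and $e^\phi\ge L^2e^L$ on $|sy|\le\frac14$. Therefore
$$\int_Be^\phi\ge ce^{A/2},\qquad\int|\nabla e^{\phi/2}|^2\le Cs^2e^{A/2}=CT_ne^A.$$
Finally, $L\le CA\log n$ if $q>2$, and $L\le CA$ if $q=2$. In either case
$$\int(\phi+\phi^2+|\nabla\phi|^q)\le CL^qs^{q-d}\le CA^qe^{-(d-q)A/4}\,n^{1-q/2}\le Cn^{1-q/2}.$$

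If $q=d=2$, put $s=e^{A/5}\ge2$ and
$$\phi(y)=2\chi(y)\log\frac2{|y|^2+s^{-2}}.$$
On $B$ we have $0\le\phi\le2\log(2/|y|^2)$ and $|\nabla\phi|\le C/(|y|+1/s)$. These give the bounds on $\int(\phi+\phi^2)$ and $\int|\nabla\phi|^2$. Since $e^\phi\le4s^4$, we get $\int|\nabla e^{\phi/2}|^2\le CAs^4\le Ce^A$. Since $e^\phi\ge s^4$ on $|y|\le1/s$, we get $\int_Be^\phi\ge s^2=e^{2A/5}$. $\square$

## 5. Appendix: Technical lemmas

The first lemma collects routine consequences of (A).

**Lemma 5.1.** *Assume (A). Then:*

- *(a) $P_0\dot\ell=0$, $P_0(|\lambda_\theta|\ge1)=o(|\theta|^2)$, and (A) also holds for $\bar\lambda_\theta$;*
- *(b) $\log Z_n(h/\sqrt n)=h^T\mathbb G_n\dot\ell-\frac12h^TVh+o_{P_0}(1)$ for each $h$;*
- *(c) $n^{d/2}\int Z_n\,d\Pi$ is bounded away from zero in probability;*
- *(d) (3.1) holds near the origin for some bounded $v$ with $P_0v=0$ and some $c_0>0$.*

*Proof.* (a) Comparing the two expansions in (A) gives $P_0\dot\ell=0$. The functions $\lambda_\theta^2/|\theta|^2$ are uniformly integrable as $\theta\to0$, so $P_0\lambda_\theta^21\{|\lambda_\theta|\ge1\}=o(|\theta|^2)$. The other two claims follow.

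(b) Let $\theta=h/\sqrt n$. By (a), with high probability $\log Z_n(\theta)=\sqrt n\,\mathbb G_n\lambda_\theta+nP_0\lambda_\theta$. The variance of $\mathbb G_n(\sqrt n\lambda_\theta-h^T\dot\ell)$ tends to zero by (A).

(c) Let $\tilde z_n(h)=\exp(h^T\mathbb G_n\dot\ell-\frac12h^TVh)$. By (b) and dominated convergence, the integrals of $Z_n(h/\sqrt n)\wedge1$ and $\tilde z_n(h)\wedge1$ over $|h|\le1$ differ by $o_{P_0}(1)$. The second is bounded away from zero in probability, and $\pi$ is bounded below near the origin.

(d) For bounded $v$ and small $\theta$ we have $|\zeta_\theta|\le2$, so $e^{\zeta_\theta}\le1+\zeta_\theta+2\zeta_\theta^2$. If $P_0v=0$, then by (a),
$$P_0e^{\zeta_\theta}\le1-\tfrac12\theta^TV\theta+2|\theta|^2P_0|\dot\ell-v|^2+o(|\theta|^2).$$
Choose $v$ close enough to $\dot\ell$ in $L_2(P_0)$. $\square$

The second lemma transfers Hellinger bounds to $P_0$ on sets where $w$ is bounded.

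**Lemma 5.2.** *Assume (B). For $\theta,\theta'$ near the origin, every measurable $E$ and every $W>0$,*
$$P_0\Big((\sqrt{r_\theta}-\sqrt{r_{\theta'}})^21_E1\{w\le W\}\Big)\le\omega(\theta,\theta',E)\,W\,|\theta-\theta'|^2,$$
*where $\omega$ is bounded and tends to zero as $|\theta|+|\theta'|+P_0(E)\to0$. For $\theta'=0$ it suffices that $\theta\mapsto\sqrt{p_\theta}\in L_2(\mu)$ be differentiable at the origin.*

*Proof.* The left side is at most $W\int_{E\cap\{p_0>0\}}(\sqrt{p_\theta}-\sqrt{p_{\theta'}})^2d\mu$. With $\dot s$ the derivative at the origin, $\sqrt{p_\theta}-\sqrt{p_{\theta'}}=(\theta-\theta')^T\dot s+o(|\theta-\theta'|)$ in $L_2(\mu)$ as $\theta,\theta'\to0$. The finite measure $|\dot s|^21\{p_0>0\}\,d\mu$ is absolutely continuous with respect to $P_0$, so its value on $E$ tends to zero with $P_0(E)$. $\square$

The last lemma verifies (C) without the requirement $P_0r_\theta<\infty$ that appears in theorem 3.2 of [12].

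**Lemma 5.3.** *Assume (A). If $\Theta$ is compact, $\theta\mapsto p_\theta\in L_1(\mu)$ is continuous and $\theta^*$ is the unique minimizer of the Kullback-Leibler divergence, then (C) holds.*

*Proof.* Let $\theta_1\ne\theta^*$. By the Donsker-Varadhan formula, $P_0\log(p_0/p_{\theta_1})$ is the supremum of $P_0f-\log P_{\theta_1}e^f$ over bounded measurable $f$. So some bounded $f$ has $P_0f>P_0\log w$ and $P_{\theta_1}e^f<1$. By continuity $P_\theta e^f\le1$ on a neighbourhood $U$ of $\theta_1$. Write
$$\int_UZ_n\,d\Pi=\exp\Big(\sum_i(\log w-f)(X_i)\Big)\int_U\prod_i\frac{p_\theta e^f}{p_0}(X_i)\,d\Pi(\theta).$$
The first factor is exponentially small by the law of large numbers, and the second has expectation at most one. Cover $\{|\theta-\theta^*|\ge\epsilon\}$ by finitely many such neighbourhoods and apply lemma 5.1(c). $\square$
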